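# A Sharp Threshold for Finding Hubs in Power-Law Graphon Mixtures with Noisy Stars

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphon mixture joins a dense graph on $n$ nodes to a forest of stars with $m$ edges by adding random edges. Existing estimators recover the hubs whose degrees exceed those of the dense part. We determine how many hubs can be recovered by any method when a positive share of the added edges falls inside the forest. We assume that the star proportions satisfy $p_j\asymp j^{-\beta}$, that $n=m^{\nu+o(1)}$ with $1-\frac1{2\beta}<\nu<1$, and that the degree function of the dense graphon is bounded away from zero.

There is a sharp threshold at star size $\sqrt{(2-1/\beta)\Lambda\log\Lambda}$, where $\Lambda\asymp m(n/m)^{2\beta}$ is an explicit harmonic mean. A polynomial-time procedure that knows none of the parameters finds almost all hubs above the threshold, and a matching lower bound holds for every estimator. The threshold is polynomially smaller than that of a single star in the same noise. The number of recoverable hubs has order $(m/n)(m/\log m)^{1/(2\beta)}$, whereas order $(m/n)^{1/\beta}$ hubs stand above the dense part.

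## 1 Introduction

A large degree is the usual evidence that a node is a hub. This evidence is decisive for the biggest hubs of a network. When hub sizes follow a power law, however, most hubs are small, and even a modest number of random edges can hide them in the degree distribution.

Graphon mixtures (Kandanaarachchi and Ong, 2025) give a precise setting for this problem. A graphon $W$ generates a dense graph on $n$ nodes. A disjoint clique graphon $U$, with clique proportions $p_1\ge p_2\ge\cdots$, generates a forest of stars with $m$ edges. Random edges then join the two parts. Kandanaarachchi and Ong estimate $U$ from the hubs whose degrees exceed those of the dense part. If $p_j\asymp j^{-\beta}$, there are about $(m/n)^{1/\beta}$ such hubs, out of about $m^{1/\beta}$ in total. We ask how many of the others can be found.

Under a mild condition on $W$, the dense part can be removed exactly. The real obstacle is the join. The joining rules allow new edges to fall between two nodes of the forest. When a positive share of them do, the stars are covered by noise of density $q\asymp(n/m)^2$, and each degree fluctuates by about $\sqrt{mq}$. For a single planted star, these fluctuations determine the threshold (Narang, Perkins and Wee, 2026).

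A forest generated by $U$ behaves differently, because every leaf belongs to exactly one star. A node adjacent to a large hub is probably a leaf of that hub, so its other edges are probably noise. The large stars therefore expose the small ones. We show that this reduces the effective noise variance from $mq$ to order $mq^\beta$, and no further.

We make three contributions, all for the joins and parameter range in Definition 2.2 and Assumption 2.3: (1) we find the smallest star size at which hubs can be identified, including its constant, by proving a lower bound for all estimators and attaining it in polynomial time; (2) we show that ranking by degree misses almost all of the identifiable hubs; (3) we determine, up to a factor $m^{o(1)}$, how many proportions $p_j$ can be estimated to vanishing relative error over a sufficiently wide power-law class. The appendices contain the proofs.

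## 2 Graphon mixtures with noisy stars

### 2.1 The model

A disjoint clique graphon $U$ is described by its mass-partition $\boldsymbol p=(p_1,p_2,\dots)$ (Janson, 2016), which we take to be nonincreasing with sum one. The inverse line graph of a $U$-random graph can be generated directly.

**Definition 2.1 (Sparse and dense parts).** Take $m$ *leaves* and give them independent labels with law $\boldsymbol p$. For each label $j$ that occurs, create a *hub* $h_j$ and connect it to the $s_j$ leaves with that label. This forest is the sparse part $G_s$, and $N$ denotes its number of nodes. The dense part $G_d$ is an independent $W$-random graph on $n$ nodes.

**Definition 2.2 (Join with share $\sigma$).** Fix $c>0$ and add $M=\lfloor c\,e(G_d)\rfloor$ new edges. Divide them into three types: inside $G_d$, between the parts, and inside $G_s$. The division may be random, with a law that depends only on $G_d$ and $N$. Place the edges of each type uniformly among the non-adjacent pairs of that type. The number $M_s$ placed inside $G_s$ must satisfy $M_s/M\to\sigma\in(0,1]$ in probability. We observe the resulting graph $G$, with its nodes named in a uniformly random order.

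These joins obey the joining rules of Kandanaarachchi and Ong (2025, Definition 3.3). For example, adding $M$ edges uniformly among all non-adjacent pairs gives $\sigma=1$. Our lower bounds therefore limit every guarantee derived from those rules alone. They do not apply to a join that uses only edges between the two parts.

**Assumption 2.3.** For fixed $\beta>1$, $R>1$ and $d_0>0$:

1. $\boldsymbol p$ belongs to the class $\mathcal P(\beta,R)$ of mass-partitions with $R^{-1}j^{-\beta}\le p_j\le Rj^{-\beta}$ for all $j$.
2. $W$ is fixed and $\int_0^1W(x,y)\,dy\ge d_0$ for all $x$.
3. $n=m^{\nu+o(1)}$ with $1-\frac1{2\beta}<\nu<1$.

Limits are taken as $m\to\infty$, and "with high probability" means with probability tending to one. Unless stated otherwise, $\boldsymbol p$ may vary with $m$, so the results are uniform over the class. We write

$$
\rho=\iint W,\qquad q=\sigma c\rho\,\frac{n^2}{m^2},\qquad \kappa=1-2\beta(1-\nu)\in(0,1).
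$$

Thus $q$ is the asymptotic density of the new edges inside the sparse part.

### 2.2 Related work

The closest work is Kandanaarachchi and Ong (2025). Their Proposition 4.1 concerns a fixed number of leading hubs. Their Procedure 6.1 treats infinite mass-partitions by locating the point where the hub degrees meet the dense degrees. They give no lower bounds for recovery.

Massoulié, Stephan and Towsley (2019) studied one star planted in a random graph of bounded average degree. Narang, Perkins and Wee (2026) considered a star of size $s$, with $\log^2N\ll s\ll\sqrt N$, in a random graph of density $q$. They located the threshold at $s\sim\sqrt{2qN\log N}$, found its scaling window, and proved that the maximum degree test is optimal. Our threshold is smaller by a factor of order $q^{(\beta-1)/2}$.

Huleihel (2026) treats exact and almost exact recovery of a general planted subgraph of known shape, mainly in dense noise. In our setting only a vanishing fraction of the hubs can be found, and the problem is to count them. Shen and Kolaczyk (2026) study the stability of top-$K$ node rankings under edge noise. Devroye, Lugosi and Maitra (2026) study root finding in noisy trees.

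We use several established ideas. The procedure starts with the greedy covering algorithm (Johnson, 1974), and its weights have the form used by the EM algorithm for incompletely observed categories (Dempster, Laird and Rubin, 1977). The logarithm in the threshold plays the same role as in almost full recovery of sparse Gaussian means (Butucea et al., 2018). Our first lower bound uses a change of measure in the style of Polyanskiy, Poor and Verdú (2010). The second uses moment matching, as in the estimation of sorted distributions (Han, Jiao and Weissman, 2018).

## 3 The effective noise level

Record which hubs are adjacent to a given leaf. Noise alone would produce independent Bernoulli$(q)$ variables $\xi_1,\xi_2,\dots$. Forcing the $j$th variable to equal one gives a law with density $\xi_j/q$. Relative to pure noise, the record of a leaf therefore has density

$$
\frac Xq,\qquad\text{where}\qquad X=\sum_jp_j\xi_j. \tag{1}
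$$

A leaf with large $X$ is already well explained by its neighbours. This suggests giving its edges weight $1/X$ when searching for further hubs.

**Definition 3.1 (Effective noise and critical size).** Let

$$
\Lambda=\frac{m}{\mathbb E[1/X]},\qquad
s_*=\sqrt{\Big(2-\frac1\beta\Big)\Lambda\log\Lambda},\qquad
k_*=\frac mn\Big(\frac m{\log m}\Big)^{1/(2\beta)}.
$$

The noise variance of an ordinary degree is asymptotic to $m\,\mathbb EX=mq$. In $\Lambda$, the harmonic mean of $X$ replaces the arithmetic mean. The two are far apart, because the arithmetic mean is dominated by rare edges to very large hubs.

**Lemma 3.2.** Under Assumption 2.3, $\Lambda\asymp mq^\beta=m^{\kappa+o(1)}$. If moreover $\boldsymbol p$ is fixed and $p_j\sim aj^{-\beta}$, then

$$
\Lambda\sim\frac{a\,\Gamma(1-1/\beta)^\beta}{\Gamma(1+\beta)}\;mq^\beta .
$$

Consequently, the number of indices with $mp_j\ge s_*$ has order

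$$
k_*\asymp q^{-1}(\Lambda/\log m)^{1/(2\beta)}. \tag{2}
$$

At the lower end of the range for $\nu$, the exponent of $k_*$ reaches $1/\beta$, which is the exponent of the total number of hubs.

## 4 Finding the hubs

We first find the large hubs and use them to estimate $mX$ at every node. We then search for smaller hubs with weighted degrees.

**Procedure 4.1.** The inputs are $G$ and a tolerance $\epsilon\in(0,1)$. Ties are broken by node names.

1. **Remove the dense part.** Let $d$ be the largest minimum degree of a subgraph of $G$. Delete the largest subgraph whose minimum degree is at least $d/\log|V(G)|$. Let $A$, $N$ and $\hat q$ be the adjacency matrix, number of nodes and edge density of what remains. Put
$$K_0=\lceil1/(\hat q\log N)\rceil,\qquad K_1=\lceil(\log N)/\hat q\rceil.$$

2. **Peel.** Start with the set $\mathcal C$ of all remaining nodes. Repeat the following $K_0$ times: choose the unchosen node $v$ with most neighbours in $\mathcal C$, call this number $x_v$, and remove these neighbours from $\mathcal C$. Afterwards, for each unchosen $v$, set $x_v=\sum_{\ell\in\mathcal C}(A_{v\ell}-\hat q)$.

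3. **Weight.** Write $x_{(j)}$ for the $j$th largest of these values. Let $H_1$ consist of the $K_1$ nodes with the largest values. Set
$$
y_\ell=x_{(K_1)}+\sum_{u\in H_1}x_uA_{u\ell},\qquad
S_v=\sum_{\ell\ne v}\frac{A_{v\ell}-\hat q}{y_\ell},
$$
$$
\hat\Lambda=\Big(\hat q\sum_\ell y_\ell^{-2}\Big)^{-1},\qquad
\hat\beta=\frac{\log(N/\hat\Lambda)}{\log(1/\hat q)}.
$$

4. **Select.** Return $H_1$ together with all nodes $v$ satisfying
$$
y_v\le\hat\Lambda\log N\qquad\text{and}\qquad
\hat\Lambda S_v\ge\Big(1+\frac\epsilon2\Big)\sqrt{(2-1/\hat\beta)\hat\Lambda\log\hat\Lambda}.
$$

**Theorem 4.2 (Hub threshold).** Let $G$ be as in Definition 2.2, suppose Assumption 2.3 holds, and fix $\epsilon\in(0,1)$.

1. With high probability, the output of Procedure 4.1 contains all but $o(k_*)$ of the hubs with $mp_j\ge(1+\epsilon)s_*$, and only $o(k_*)$ nodes that are not hubs.

2. There is $\delta>0$ with the following property. Let $\hat H$ be any set of nodes computed from $G$, possibly using randomness and full knowledge of the parameters. With high probability,
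$$
\#\{j:\ h_j\in\hat H,\ mp_j\le(1-\epsilon)s_*\}\le m^{-\delta}\big(k_*+|\hat H|\big).
$$

In other words, hubs below the threshold form a vanishing fraction of any list of length at least $k_*$.

The constant has a simple interpretation. About $\Lambda/q$ nodes are not explained by a large hub, and about $\Lambda^{1/(2\beta)}/q$ of them are hubs near the threshold. Separating these hubs from the rest requires a signal of $\sqrt{2\log(\Lambda^{1-1/(2\beta)})}$ standard deviations.

**Corollary 4.3 (Number of identifiable hubs).** In the setting of Theorem 4.2, let $\boldsymbol p$ be fixed with $p_j\sim aj^{-\beta}$, and put

$$
K_*=\frac{m}{n\sqrt{\sigma c\rho\,\Gamma(1-1/\beta)}}
\left(\frac{a\,\Gamma(1+\beta)\,m}{(2-1/\beta)\,\kappa\log m}\right)^{1/(2\beta)}.
$$

Some polynomial-time estimator returns, with high probability, at least $(1-o(1))K_*$ hubs and $o(K_*)$ other nodes. Every estimator $\hat H$ contains, with high probability, at most $(1+o(1))K_*+o(|\hat H|)$ hubs.

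Removing the dense part and ranking by degree does not achieve this.

**Proposition 4.4.** In the setting of Theorem 4.2, rank the nodes of the sparse part by their degrees in the subgraph that they induce in $G$. For any $k=o(m)$, with high probability the first $k$ nodes include only $o(k_*)$ of the hubs with $mp_j\ge s_*$.

## 5 Estimating $U$

An estimator might learn the sorted proportions without locating the corresponding hubs. The next result shows that this cannot improve the exponent.

**Theorem 5.1.** Let $G$ be as in Definition 2.2 and suppose Assumption 2.3 holds.

1. Let $\hat p_j=x_{(j)}/N$, using the values from Procedure 4.1. There is a constant $C$ such that
$$
\max_{j\le k_*/\log^Cm}\ \big|\hat p_j/p_j-1\big|\to0\quad\text{in probability}.
$$

2. Suppose $R\ge2^\beta\zeta(\beta)$, where $\zeta$ is the Riemann zeta function. For every $\epsilon>0$ there are a constant $\eta>0$ and mass-partitions $\boldsymbol p,\boldsymbol p'\in\mathcal P(\beta,R)$, depending on $m$, whose mixture graphs have total variation distance $o(1)$, although for large $m$
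$$
\max_{j\le m^\epsilon k_*}\frac{p_j}{p'_j}\ge1+\eta
\qquad\text{and}\qquad
\|\boldsymbol p-\boldsymbol p'\|_1\ge\eta\,(m^\epsilon k_*)^{1-\beta}.
$$

Hence no estimator has vanishing relative error on the first $m^\epsilon k_*$ proportions uniformly over this class.

## 6 Illustration

Kandanaarachchi and Ong use the exponent $\beta=1.2$ in their experiments and the growth rate $m\asymp n^{3/2}$ in their appendix examples. This combination lies in our range. Table 1 gives the resulting orders of magnitude for a join with positive share $\sigma$.

| Cut-off | Star size | Size in this example | Hubs at least this large |
|---|---|---|---|
| Degrees of the dense part | $n$ | $m^{2/3}$ | $m^{5/18}$ |
| Threshold for a single star | $\sqrt{mq}$ | $m^{1/6}$ | $m^{25/36}$ |
| **Threshold of Theorem 4.2** | $\sqrt{mq^\beta}$ | $m^{1/10}$ | $m^{3/4}$ |
| All stars | $1$ | $1$ | $m^{5/6}$ |

*Table 1: Asymptotic comparison for $\beta=6/5$ and $\nu=2/3$, omitting constants and logarithms.*

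## 7 Conclusions

For power-law mixtures satisfying Assumption 2.3, with a positive share of the join inside the forest, we have determined the hub threshold to first order. It depends on $W$ only through its edge density, and it can be attained in polynomial time. The degree estimators can thus be extended to polynomially more hubs, up to a limit that no method can pass.

Our bounds for estimating the unlabelled proportions agree only in the exponent, so their logarithmic order remains open. The results are asymptotic, and we have not tested the procedure on data.

## Appendix A: The effective noise level

Throughout the appendices, $L=\log m$, $\theta=q^\beta$ and $\psi=\mathbb E[1/X]$. The positive constants $C$ and $c_1$ may change from line to line. The power-law bounds give

$$
\sum_{j\ge K}p_j=O(K^{1-\beta}),\qquad
\sum_j\min(1,p_j/y)=O(y^{-1/\beta})\quad(y>0). \tag{3}
$$

**Lemma A.1.** Let $\tau=\min\{j:\xi_j=1\}$.

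(a) $\mathbb E\,p_\tau^{-2}=O(\theta^{-2})$, the variables $X/\theta$ are tight, and $\psi\asymp1/\theta$.

(b) If $qK\to\infty$, then $\mathbb E\sum_{j>K}p_j\xi_j=o(\theta)$.

(c) If $Y\in(0,\infty]$ satisfies $Y\ge c_1p_\tau$ and $(Y-X)/\theta\to0$ in probability, then $\mathbb E[1/Y]\sim\psi$.

(d) Replacing $q$ by $q'\sim q$ changes $\psi$ by a factor $1+o(1)$.

*Proof.* The variable $\tau$ is geometric, so $\mathbb Ep_\tau^{-2}\le R^2\,\mathbb E\tau^{2\beta}=O(\theta^{-2})$. Since $X\ge p_\tau$, we get $\psi=O(1/\theta)$. By (3),

$$
P(X\ge x\theta)\le q\sum_j\min\Big(1,\frac{p_j}{x\theta}\Big)=O(x^{-1/\beta}).
$$

This gives tightness and the lower bound on $\psi$. Part (b) follows from (3).

For (c), both $\theta/X$ and $\theta/Y$ have bounded second moments. Their difference tends to zero in probability, and hence in mean.

For (d), assume by symmetry that $q'\ge q$, and couple the sums so that $X'\ge X$. By (3), $\mathbb E\min(1,(X'-X)/\theta)=O((q'-q)/q)\to0$. Now apply (c). ∎

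**Proof of Lemma 3.2.** The first assertion follows from Lemma A.1(a). If $p_j\sim aj^{-\beta}$, then for each $u>0$ dominated convergence gives

$$
-\log\mathbb Ee^{-uX/\theta}\sim q\sum_j\big(1-e^{-up_j/\theta}\big)
\to\int_0^\infty\big(1-e^{-uax^{-\beta}}\big)dx=\Gamma(1-1/\beta)(au)^{1/\beta}.
$$

So $X/\theta$ converges in law to a positive stable variable $S$. By uniform integrability,

$$
\theta\psi\to\mathbb E[1/S]=\int_0^\infty e^{-\Gamma(1-1/\beta)(au)^{1/\beta}}du
=\frac{\Gamma(1+\beta)}{a\,\Gamma(1-1/\beta)^\beta}.\qquad∎
$$

## Appendix B: Reduction to independent noise

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $m^{-\omega(1)}$. Chernoff bounds show that w.o.p.

$$
|s_j-mp_j|\le L\sqrt{mp_j}+L^2\ \text{ for all }j,\qquad N-m=O(m^{1/\beta}). \tag{4}
$$

For the infinitely many indices with $mp_j\le1$, sum the bound $P(s_j>L^2)\le mp_j/\lfloor L^2\rfloor!$. For the second assertion, the number of hubs is at most $m^{1/\beta}$ plus the number of leaves with label above $m^{1/\beta}$.

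**Lemma B.1.** With high probability, Step 1 deletes exactly the dense part.

*Proof.* With high probability, $G_d$ has minimum degree at least $d_0n/2$, and each node of $G_s$ receives $O(n^2/m+L^2)=o(n/L)$ new edges. Any subgraph that meets $G_s$ then has a node of degree $o(n/L)$ within that subgraph: take a leaf if it contains one, and a hub otherwise. Hence $d_0n/2\le d\le n$. The cut-off $d/\log|V(G)|$ has order $n/L$, so the deleted subgraph contains all of $G_d$ and none of $G_s$. ∎

The *independent model* consists of $G_s$, randomly named, together with a noise edge on each pair of its nodes independently with probability $q'\sim q$. We now explain why it suffices to study this model. Note that $M_s\sim qm^2/2$ in probability, since $e(G_d)\sim\rho n^2/2$.

**Lower bounds.** Let $q'/q$ increase to one slowly enough that, with high probability, the independent model has fewer than $M_s$ non-forest edges. An observer can count these edges by subtracting $m$ from the total. The observer can then sample $G_d$ and the division of the join, add uniform edges inside the sparse part until there are $M_s$ new ones, and add the other two types.

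After renaming the nodes, this reproduces the mixture jointly with its hidden forest, up to total variation $o(1)$. The construction does not use $\boldsymbol p$. Lower bounds therefore transfer to the mixture.

**Upper bounds.** Condition on $N=N_0\sim m$ and $M_s=M_0\sim qm^2/2$. Since $m<N\le2m$, we may discard the values with $P(N=N_0)<m^{-2}$. Set $q'=M_0/(\binom{N_0}2-m)$.

The subgraph on the sparse part now has the law of the independent model, conditioned on having $N_0$ nodes and $M_0$ non-forest edges. Because $M_0$ is a mode of the relevant binomial law, the conditioning event has probability at least $m^{-5}$. Statements that hold w.o.p. therefore transfer to the mixture. In proving them, we may replace $N$ and $\hat q$ in the formulas of the procedure by their constant values on this event. These satisfy $N\sim m$ and $\hat q=q'+O(1/m)$.

From now on we work in the independent model and write $q$ for $q'$. By Lemma A.1(d), we still have $\Lambda\sim m/\psi$. We abbreviate $A_{h_j\ell}$ to $A_{j\ell}$.

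**Lemma B.2.** Suppose each node has an event determined by the edge variables at that node, and all edge variables are independent. If $Z$ counts the events that occur, then w.o.p.

$$
\tfrac12\mathbb EZ-L^2\le Z\le2\,\mathbb EZ+L^2.
$$

*Proof.* We use the following case of Finner's inequality (Finner, 1992). If $f_v\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod f_v\le\prod(\mathbb Ef_v^2)^{1/2}$. This gives $\mathbb Ee^{\pm Z/2}\le\exp((e^{\pm1}-1)\mathbb EZ/2)$. Apply Markov's inequality. ∎

## Appendix C: Finding the hubs

Fix an integer $B$ with $B^\beta\ge4R^2$, so that $p_{Bj}\le p_j/4$ for all $j$. We have $mp_{K_0}\asymp\Lambda L^\beta$ and $mp_{K_1}\asymp\Lambda L^{-\beta}$. Put $\lambda_v=mp_j$ if $v=h_j$, and $\lambda_v=0$ if $v$ is a leaf.

### C.1 Peeling

**Lemma C.1.** W.o.p., Step 2 chooses only hubs $h_j$ with $j\le BK_0$, and uniformly over all nodes,

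$$
x_v=(1+o(1))\lambda_v+O(\sqrt\Lambda\,L^C). \tag{5}
$$

*Proof.* Let $T_K$ consist of all hubs and all leaves with label at least $K$. By (3), (4) and Chernoff bounds conditional on the forest, the following hold w.o.p.

- For every $K\le BK_0$, we have $|T_K|=O(mK^{1-\beta})$. Hence $q|T_K|=O(mp_K/L)$, and every node has $O(mp_K/L)$ noise neighbours in $T_K$.
- For every $j$, only $O(s_j/L+L^2)$ leaves of $h_j$ have a noise edge to one of $h_1,\dots,h_{BK_0}$.
- Every node has $O(L^2)$ neighbours among $h_1,\dots,h_{BK_1}$.

We argue by induction over the rounds. Suppose all earlier choices have index at most $BK_0$, and let $K\le K_0$ be the smallest unchosen index. Then $\mathcal C\subseteq T_K$. An unchosen $h_j$ with $j\le BK_0$ has $(1+o(1))mp_j+O(mp_K/L)$ neighbours in $\mathcal C$. Every other unchosen node has at most $(1/4+o(1))mp_K$ neighbours there.

Comparison with $h_K$ shows that the next choice is some $h_j$ with $j\le BK_0$ and $p_j\sim p_K$. Its recorded value is $(1+o(1))mp_j$. These estimates are uniform over the rounds.

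Now let $K$ be the smallest unchosen index after the last round. Some chosen index was at least $K_0$, and it was preferred to $K$. Thus $p_K=O(p_{K_0})$ and $q|\mathcal C|=O(mp_{K_0}/L)$. The same neighbour count gives $x_{h_j}\sim mp_j$ for each unchosen $j\le BK_0$.

For the remaining nodes, run Step 2 with its choices restricted to $h_1,\dots,h_{BK_0}$. This agrees with the actual run w.o.p. Its final set $\mathcal C$ is determined by the named forest and the edges at those hubs. Condition on this information.

Let $f_v$ count the forest neighbours of $v$ in $\mathcal C$. The noise edges not yet exposed are independent, so Bernstein's inequality gives, w.o.p.,

$$
x_v=(1-q)f_v+O\big(L\sqrt{q|\mathcal C|}+L^2\big).
$$

The error includes the exposed edges at $v$ and the term $(q-\hat q)|\mathcal C|=O(1)$. A leaf has $f_v\le1$, and $h_j$ has $f_v=s_j-O(s_j/L+L^2)$. Together with (4), this proves (5). ∎

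### C.2 Weighted degrees

**Proof of Theorem 4.2(1).** Put $K^-=\lfloor K_1/B\rfloor$, $K^+=BK_1$ and $\mathcal T=\{h_1,\dots,h_{K^+}\}$. By Lemma C.1, w.o.p. $H_1$ contains $h_1,\dots,h_{K^-}$ and is contained in $\mathcal T$. Moreover, uniformly in $\ell$,

$$
(1-o(1))\,y_\ell^-\le y_\ell\le(1+o(1))\,y_\ell^+,\qquad
y_\ell^\pm=m\Big(p_{K_1}+\sum_{j\le K^\pm}p_jA_{j\ell}\Big). \tag{6}
$$

In particular, $1/y_\ell=O(L^\beta/\Lambda)$.

*The weights.* Let $X^\pm=p_{K_1}+\sum_{j\le K^\pm}p_j\xi_j$. Then $X^\pm\ge c_1p_\tau$ and $p_{K_1}=o(\theta)$. Lemma A.1 gives $\mathbb E[1/X^\pm]\sim\psi$. The omitted terms of $X$ are independent of $X^\pm$, so the same lemma gives

$$
\mathbb E\frac{X}{(X^\pm)^2}
=\mathbb E\frac1{X^\pm}+\Big(q\sum_{j>K^\pm}p_j-p_{K_1}\Big)\,\mathbb E\frac1{(X^\pm)^2}\sim\psi.
$$

We deduce that w.o.p.

$$
q\sum_\ell y_\ell^{-2}\sim\frac1\Lambda,\qquad
\sum_{\ell\text{ leaf of }h_j}\frac1{y_\ell}\sim\frac{mp_j}\Lambda, \tag{7}
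$$

where the second relation is uniform over $j>K^+$ with $mp_j\ge s_*$.

Indeed, by (6) it suffices to treat $y^\pm$. The labels and values $y_\ell^\pm$ are independent across leaves. By (1), a leaf satisfies $\mathbb E(y_\ell^\pm)^{-2}\sim\psi/(qm^2)$. Given that its label is $j>K^+$, it satisfies $\mathbb E[1/y_\ell^\pm]\sim\psi/m$. So the sums over leaves have the means in (7). Each mean exceeds the largest possible summand by a positive power of $m$, and Chernoff bounds apply. Finally, the hubs contribute $O(qm^{1/\beta}L^C/\Lambda^2)=O(\Lambda^{1/\beta-2}L^C)=o(1/\Lambda)$ to the first expression.

It follows that $\hat\Lambda\sim\Lambda$ and $\hat\beta\to\beta$. Call $v$ a *candidate* if $y_v\le\hat\Lambda\log N$. The number of candidates is at most

$$
(\hat\Lambda\log N)^2\sum_\ell y_\ell^{-2}=O(L^2\Lambda/q). \tag{8}
$$

For hubs outside $\mathcal T$, the values $y_v^+$ are independent copies of $mX^+$. Since $X^+/\theta$ is tight, w.o.p. all but $o(k_*)$ of these hubs with $mp_j\ge s_*$ are candidates.

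*The scores.* Restrict Step 2 as in the proof of Lemma C.1, and restrict the choice of $H_1$ to $\mathcal T$. W.o.p. this changes nothing. All weights are now determined by the information $\mathcal F$ consisting of the named forest and the edges at $\mathcal T$. Condition on an outcome of $\mathcal F$ for which the preceding estimates hold.

For $v\notin\mathcal T$, let $\Delta_v=\sum_\ell(A_{v\ell}-q)/y_\ell$, summed over the nodes $\ell\notin\mathcal T\cup\{v\}$ that are not forest neighbours of $v$. If $v$ is a leaf, or a hub with $\lambda_v\ge s_*$, then (7) gives

$$
\Lambda S_v=(1+o(1))\lambda_v+\Lambda\Delta_v+O(L^C). \tag{9}
$$

The last term covers the summands with $\ell\in\mathcal T$, the single forest edge of a leaf, and the replacement of $\hat q$ by $q$.

Given $\mathcal F$, the variable $\Lambda\Delta_v$ is a sum of independent centred terms of size $O(L^\beta)$. By (7), its variance is at most $(1+o(1))\Lambda$. For each fixed $u>0$, Bernstein's inequality yields

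$$
P\big(\Lambda|\Delta_v|\ge us_*\mid\mathcal F\big)\le\Lambda^{-u^2(1-1/(2\beta))+o(1)}. \tag{10}
$$

A selected leaf must be a candidate with $\Lambda\Delta_v\ge(1+\epsilon/4)s_*$. By (2), (8) and (10), the expected number of such leaves is at most

$$
q^{-1}\Lambda^{1-(1+\epsilon/4)^2(1-1/(2\beta))+o(1)}=o(k_*).
$$

A candidate hub outside $\mathcal T$ with $\lambda_v\ge(1+\epsilon)s_*$ is selected unless $\Lambda|\Delta_v|\ge\epsilon s_*/4$. There are $O(k_*)$ such hubs, so the expected number of these failures is also $o(k_*)$.

Lemma B.2 shows that both counts are $o(k_*)$ w.o.p. Since $|\mathcal T|=O(L/q)=o(k_*)$, the proof is complete. ∎

### C.3 The lower bound

Put $J=\lceil L^2/q\rceil$. We include $h_1,\dots,h_J$ even when their stars are empty. This changes the model with probability $m^{-\omega(1)}$. For $j>J$, the event $h_j\in\hat H$ includes the requirement that $h_j$ exists.

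**Lemma C.2.** Fix $\gamma>0$, and suppose $|\hat H|\le k$ on every input. Write $\mu_j=mp_j/\sqrt\Lambda$. There is $c_1>0$ such that, uniformly over $j>J$ with $mp_j\le s_*$,

$$
P(h_j\in\hat H)\le m^{\gamma+o(1)}\,\frac{qk}\Lambda\,\min(1,mp_j)\,e^{\mu_j^2/2}
+\exp\Big(-\frac{c_1L^2}{1+\mu_j^2}\Big)+m^{-\omega(1)}.
$$

*Proof.* Condition on the sizes of all stars with index $i>J$, $i\ne j$. This fixes the number $m'$ of remaining leaves, and $m/2\le m'\le m$ w.o.p. On the event $s_j\ge1$, it also fixes the number of nodes. Reveal those stars completely, together with the names of $h_1,\dots,h_J$. The other nodes form a set $V$ of size $m'+1$, in which the name of $h_j$ is uniform. Define

$$
\pi=\sum_{i\le J}p_i\sim1,\qquad t=\frac{p_j}{\pi+p_j}\sim p_j,\qquad
w_\ell=\sum_{i\le J}\frac{p_i}\pi A_{i\ell}.
$$

For $v\in V$, let $P_v$ be the following law on noisy graphs. Each node of $V\setminus\{v\}$ independently attaches to $v$ with probability $t$, and to $h_i$ with probability $(1-t)p_i/\pi$. It suffices to bound

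$$
\frac1{m'+1}\sum_{v\in V}P_v(v\in\hat H,\ s_j\ge1). \tag{11}
$$

*Change of measure.* Let $Q$ be the law under which every node of $V$ is a leaf, attached to $h_i$ with probability $p_i/\pi$. It does not depend on $v$. As in (1), the densities of $Q$ and $P_v$, relative to the noise together with the revealed stars, are

$$
\prod_{\ell\in V}\frac{w_\ell}q\qquad\text{and}\qquad
\prod_{\ell\in V\setminus\{v\}}\frac{(1-t)w_\ell+tA_{v\ell}}q.
$$

Set $r_\ell=A_{v\ell}/w_\ell$ when $w_\ell>0$, and $r_\ell=0$ otherwise. Let $\Pi=\prod_{\ell\in V\setminus\{v\}}(1-t+tr_\ell)$.

Since $(1-q)^J\le e^{-L^2}$, under $P_v$ we have w.o.p. that $w_\ell\ge p_J$ for all $\ell\in V$. On this event, the measure $P_v(\,\cdot\,,s_j\ge1)$ has density

$$
\frac q{w_v}\big(\Pi-(1-t)^{m'}\big)
\le\frac q{p_J}\,\Pi\,\min\Big(1,\frac t{1-t}\sum_\ell r_\ell\Big) \tag{12}
$$

with respect to $Q$. The inequality follows from $1-\prod(1-a_\ell)\le\sum a_\ell$, with $a_\ell=tr_\ell/(1-t+tr_\ell)$.

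*Size of the density.* Under $P_v$, the $r_\ell$ are independent and identically distributed in $[0,1/p_J]$. Also $t/p_J=O(s_*L^C/\Lambda)=m^{-\Omega(1)}$.

Write $\mathbb E_0$ for expectation under pure noise, and put $\psi'=\mathbb E_0[1/w_\ell;\,w_\ell>0]$. Apply Lemma A.1(b,c) with $Y=\pi w_\ell$ when $w_\ell>0$ and $Y=\infty$ otherwise. This gives $\psi'\sim\psi\to\infty$. From the density of $P_v$,

$$
\mathbb E_vr_\ell\le1+t\psi',\qquad
\mathbb E_vr_\ell^2=(1-t)\psi'+t\,\mathbb E_0[w_\ell^{-2};\,w_\ell>0]\sim\psi.
$$

Hence $\mathbb E_v(r_\ell-1)^2\sim\psi$. Uniformly in $r_\ell$,

$$
\log(1-t+tr_\ell)=t(r_\ell-1)-\big(\tfrac12+o(1)\big)t^2(r_\ell-1)^2.
$$

Since $mt^2\psi\sim\mu_j^2=O(L)$, the sum $\log\Pi$ has mean at most $\mu_j^2/2+o(L)$ and variance $O(\mu_j^2)$. Its summands have size $m^{-\Omega(1)}$. Bernstein's inequality gives

$$
P_v\big(\log\Pi>\mu_j^2/2+\gamma L\big)\le\exp\big(-c_1L^2/(1+\mu_j^2)\big).
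$$

Furthermore, $\sum_\ell r_\ell\le2m$ w.o.p., because the mean is at most $(1+o(1))m$ and each term is at most $mL^C/\Lambda$.

Outside these exceptional events, (12) is at most

$$
D_j=m^{\gamma+o(1)}\,\frac{qm}\Lambda\,\min(1,mp_j)\,e^{\mu_j^2/2}.
$$

The corresponding part of (11) is at most

$$
\frac{D_j}{m'+1}\sum_{v\in V}Q(v\in\hat H)\le\frac{2D_jk}m.
$$

Adding the exceptional probabilities proves the lemma. ∎

**Proof of Theorem 4.2(2).** First suppose that $|\hat H|\le k$ on every input. For large $m$, every index with $mp_j\le(1-\epsilon)s_*$ exceeds $J$. By (3), the expected number of hubs with $j>m^{2/(\beta-1)}$ is $O(1/m)$. We sum Lemma C.2 over the polynomially many indices that remain.

For indices with $\mu_j\le1$, use $\sum_j\min(1,mp_j)=O(\Lambda^{1/\beta}/q)$. Their total contribution is at most

$$
k\,m^{\gamma+o(1)}\Lambda^{-(1-1/\beta)}+m^{-\omega(1)}.
$$

There are $O(\Lambda^{1/(2\beta)}/q)$ indices with $\mu_j>1$. Those under consideration satisfy $e^{\mu_j^2/2}\le\Lambda^{(1-\epsilon)^2(1-1/(2\beta))}$. Their total contribution is at most

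$$
k\,m^{\gamma+o(1)}\Lambda^{-(1-(1-\epsilon)^2)(1-1/(2\beta))}+m^{-\Omega(1)}k_*.
$$

Recall that $\Lambda=m^{\kappa+o(1)}$, and choose $\gamma$ small. For some $\delta>0$, the expected number of hubs in $\hat H$ with $mp_j\le(1-\epsilon)s_*$ is then at most $m^{-3\delta}(k+k_*)$.

For a general estimator, let $\hat H_k=\hat H$ if $|\hat H|\le k$, and let $\hat H_k$ be empty otherwise. Apply Markov's inequality for each of the $O(L)$ powers of two $k\le4m$. With high probability, every such $\hat H_k$ contains at most $m^{-2\delta}(k+k_*)$ of these hubs. Take the smallest $k\ge|\hat H|$. ∎

**Proof of Corollary 4.3.** By Lemma 3.2, $K_*\sim(am/s_*)^{1/\beta}$. The number of indices with $mp_j\ge(1\pm\epsilon)s_*$ is therefore asymptotic to $(1\pm\epsilon)^{-1/\beta}K_*$. Apply Theorem 4.2 and let $\epsilon$ decrease to zero sufficiently slowly. ∎

### C.4 Ranking by degree

**Proof of Proposition 4.4.** Fix $z>1$, and let $\bar\Phi$ denote the standard normal tail function. Condition on a forest satisfying (4). A node of forest degree $f$ has degree $f+\mathrm{Bin}(N-1-f,q)$.

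For leaves, and for hubs with $j\ge k_*/z$, we have $f=O(s_*)=o(\sqrt{mq})$. Each such node has degree above $qN+z\sqrt{qN}$ with probability $\bar\Phi(z)+o(1)$.

By Lemma B.2, w.o.p. a positive fraction of the leaves exceed this level. Hence so do all of the first $k=o(m)$ nodes. By the same lemma, w.o.p. at most $(1/z+C\bar\Phi(z)+o(1))k_*$ of the hubs with $mp_j\ge s_*$ exceed it, where $C$ does not depend on $z$. Since $z$ is arbitrary, the result follows. ∎

## Appendix D: Estimating $U$

**Proof of Theorem 5.1(1).** The upper and lower bounds in (5) are increasing in $\lambda_v$, so they also hold for the sorted values. For $j\le k_*/L^{C'}$ we have $mp_j\ge c_1s_*L^{\beta C'}$. When $C'$ is large, this dominates the additive error in (5). Finally, $N\sim m$. ∎

**Proof of Theorem 5.1(2).** It suffices to consider $\epsilon<\kappa/(2\beta)$.

*Construction.* Fix an integer $r\ge3$ with $r\beta\epsilon>1$. Let $K\sim m^\epsilon k_*/2$ be a multiple of $r$. Start from $p_j^\circ=j^{-\beta}/\zeta(\beta)$, and let $t$ be the average of $p_j^\circ$ over $K<j\le2K$. The ratio $t/p_K^\circ$ converges to a point of $(2^{-\beta},1)$. So for a small fixed $b>0$ and large $m$,

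$$
p_{2K}^\circ\le t(1-b)\le t(1+b)\le p_K^\circ.
$$

Split these $K$ indices into groups of size $r$. A group with *phase* $\phi$ receives the proportions $t+u_i^\phi$, where

$$
u_i^\phi=bt\cos(\phi+2\pi i/r),\qquad i=1,\dots,r.
$$

Here $\pi$ has its usual meaning. We have

$$
\sum_iu_i^\phi=0,\qquad \sum_iu_i^\phi u_i^{\phi'}=\tfrac12rb^2t^2\cos(\phi-\phi').
$$

If all phases are even multiples of $\pi/r$, sorting gives one mass-partition $\boldsymbol p$, whatever the phases are. Odd multiples give another, $\boldsymbol p'$. Both belong to $\mathcal P(\beta,2^\beta\zeta(\beta))$. For $K<j\le K+K/r$,

$$
p_j=t(1+b),\qquad p_j'=t\big(1+b\cos(\pi/r)\big).
$$

This proves both separation claims.

*Changing one group.* The law of the graph does not depend on the order of the proportions. We may therefore choose the phases independently and uniformly among the even multiples, or among the odd multiples. We pass from even to odd one group at a time.

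Since $mp_{2K}^\circ\asymp s_*m^{-\beta\epsilon}$ grows polynomially, we may treat $h_1,\dots,h_{2K}$ as always present. Reveal their names, all stars with larger index, and the phases of the other groups. This information has the same law before and after the change. The only data that depend on the current phase are the adjacencies of the remaining $m'\le m$ leaves to $h_1,\dots,h_{2K}$.

Let $Q$ be the law of these data when all $r$ proportions in the current group equal $t$. Using the proportions of $Q$, let $w_\ell$ be the total proportion of the hubs among $h_1,\dots,h_{2K}$ that are adjacent to $\ell$. Index the hubs of the current group by $i=1,\dots,r$. As in (1), phase $\phi$ has likelihood ratio

$$
\mathcal L_\phi=\prod_\ell\Big(1+\sum_iu_i^\phi\frac{A_{i\ell}}{w_\ell}\Big)
$$

with respect to $Q$.

By symmetry, $\mathbb E_Q[A_{i\ell}/w_\ell]$ does not depend on $i$, and

$$
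\mathbb E_Q\big[A_{i\ell}A_{i'\ell}/w_\ell^2\big]=g_0+g\,\mathbf 1_{\{i=i'\}}
$$

for some $g_0,g\ge0$. The first $2K$ proportions have total $1-o(1)$, so

$$
g\le\mathbb E_Q\big[A_{i\ell}/w_\ell^2\big]=(1+o(1))\,\mathbb E_0\big[1/w_\ell\mid A_{i\ell}=1\big]=O(1/\theta).
$$

The last step uses Lemma A.1(a) and the bound $w_\ell\ge2^{-\beta}p^\circ_{\min(\tau,K)}$, which holds when $A_{i\ell}=1$. Independence of the leaves now gives

$$
\mathbb E_Q[\mathcal L_\phi\mathcal L_{\phi'}]=\big(1+z\cos(\phi-\phi')\big)^{m'},\qquad z=\tfrac12grb^2t^2,
$$

and $mz=O((mt)^2/\Lambda)=O(Lm^{-2\beta\epsilon})$.

*Cancellation.* The difference between the even and odd mixtures has density

$$
\mathcal D=\frac1r\sum_{h=0}^{2r-1}(-1)^h\mathcal L_{\pi h/r}.
$$

An alternating sum over these $2r$ equally spaced phases vanishes on every trigonometric polynomial of degree below $r$. In the binomial expansion of $\mathbb E_Q\mathcal D^2$, all terms of degree below $r$ therefore cancel. Thus

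$$
\mathbb E_Q\mathcal D^2\le4\sum_{d\ge r}\frac{(mz)^d}{d!}=O\big((mz)^r\big).
$$

By Cauchy–Schwarz, changing one group changes the law by $O(L^{r/2}m^{-r\beta\epsilon})$ in total variation. There are at most $m$ groups and $r\beta\epsilon>1$, so the total change tends to zero. ∎
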